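# Shared evidence weakens the bias of fast binary decisions, and slow ones remain free of it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Members of a group often draw on the same sources of evidence. We study $N$ drift-diffusion agents who choose between two options, differ only in their initial biases, and share a fixed fraction $c\in(0,1)$ of their noise. For finitely many biases with a unique, nonzero, most extreme one, we prove that the first decider holds and follows that bias with probability tending to one. We find the exact power of $N$ at which every other outcome vanishes, and show that correlation slows this decay. Below an explicit critical correlation we obtain an asymptotic equivalent that extends the formula of Linn et al. for independent agents. Above it, apart from a borderline configuration of biases, the formula changes form: it acquires either a factor $(\ln N)^{-1/2}$ or a factor $\exp[-(\kappa+o(1))(\ln N)^{1/3}]$ with an explicit $\kappa>0$. For any distribution of biases, the accuracy of the last decider converges to a limit that depends neither on that distribution nor on the decider's own bias.

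---

Drift-diffusion models describe a decision as the first passage of a noisy belief through a threshold [1,2]. Linn, Lawley, Karamched, Kilpatrick, and Josić [3] used them to relate the order of decisions in a large group to the biases of its members. Building on extreme hitting probabilities [4], they proved that the first decider holds a given bias other than the most extreme one with probability asymptotic to $\eta(\ln N)^{(\beta-1)/2}N^{1-\beta}$, where $\beta>1$ is a squared ratio of distances to threshold. They also proved that the last decider chooses as though it had started from the quasi-stationary distribution. Both results assume independent agents. The authors left correlated evidence open and suggested that it might temper the effect of bias.

Earlier work on dependent agents addresses other questions. Stickler et al. [5] showed that shared evidence lowers the accuracy of the first of several identical agents. Satter et al. [6] found the moments of the fastest passage time to a single target when the correlation approaches one at rate $1/\ln N$. Their analysis uses a square-root front that goes back to Krapivsky and Redner [7]. Extreme passage times have also been studied in random environments [8] and for interacting particles [9], and Brownian suprema with a common component are known to have several tail regimes [10]. To our knowledge, the bias and choice of the first and last deciders have not been determined under shared noise.

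Here we remove the independence assumption from both results of Ref. [3], for two alternatives, agents who differ only in bias, and any fixed correlation below one. The qualitative conclusions survive. The decay exponent for fast deciders changes at every positive correlation, and strong correlation produces two new asymptotic regimes.

***Model description.*** The belief of agent $n\in\{1,\dots,N\}$ obeys

$$\mathrm dX_n=\mu\,\mathrm dt+\sqrt{2D(1-c)}\,\mathrm dW_n+\sqrt{2Dc}\,\mathrm dB,\tag{1}$$

where $B,W_1,W_2,\dots$ are independent standard Brownian motions, $\mu\in\mathbb R$, $D>0$, and $0<c<1$. This is the form of correlation used in Refs. [5,6]. Each agent taken alone follows the model of Ref. [3]. The biases $X_n(0)\in(-\theta,\theta)$ are iid and independent of the noise.

Agent $n$ decides at the first time $\tau_n$ at which $|X_n|=\theta$. Its choice is $d_n=\operatorname{sign}X_n(\tau_n)$, and the correct choice is the sign of $\mu$. The index of the $j$th agent to decide is $n(j)$.

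***The most biased agents still decide first.*** Let the biases take finitely many values $x_i$ with probabilities $q_i>0$. Assume that $x_0>0$ and $|x_i|<x_0$ for $i\ne0$; the case $x_0<0$ follows by reflection. Let $x_*=\min_ix_i$ have probability $q_*$, and put

$$L_0=\theta-x_0,\qquad R=\frac{(\theta-x_0)+(\theta+x_*)}{2L_0}>1,\qquad k=\frac{1-c}{c}.$$

Fix a bias $x_i$ and a choice $d=\pm1$ with $(i,d)\neq(0,+1)$, and define

$$P_j(N)=\mathbb P\big(X_{n(j)}(0)=x_i,\ d_{n(j)}=d\big),\qquad z=\frac{d\theta-x_i}{L_0},\qquad \delta=z-1 .$$

The decay exponent is determined by

$$\beta=\min_{1/R\le s\le1}J(s),\qquad J(s)=k\,\mathcal E(s)+(1+\delta s)^2,\qquad 
\mathcal E(s)=\begin{cases}(1-s)^2,&s\ge\frac12,\\[2pt] \frac14-\frac12\ln(2s),&s\le\frac12.\end{cases}\tag{2}$$

Let $s_c$ be the minimizer. With $\bar s=\max\{1/2,1/R\}$, the critical correlation is

$$c^*=\frac{1-\bar s}{1-\bar s+\delta(1+\delta\bar s)}\in(0,1).$$

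Write $a_1=-2.338\ldots$ for the first zero of the Airy function, and $b_j=\Gamma(\beta+j-1)/[\Gamma(\beta)(j-1)!]$.

**Theorem 1.** *Under these assumptions, fix $c\in(0,1)$ and $j\ge1$. Then $\beta>1$, and as $N\to\infty$,*

$$P_j(N)=N^{1-\beta}\exp\!\big[-(\kappa+o(1))(\ln N)^{1/3}\big],\qquad \kappa=|a_1|\Big(\frac k2\Big)^{1/3}\max\Big\{0,\ln\frac1{2s_c}\Big\}.\tag{3}$$

*(i) If $c<c^*$, then*

$$\beta=\frac{(1-c)z^2}{1-c+c\delta^2},\qquad P_j(N)\sim b_j\,\eta\,(\ln N)^{(\beta-1)/2}N^{1-\beta}.\tag{4}$$

*(ii) If $c>c^*$ and $R<2$, then*

$$\beta=k\Big(1-\frac1R\Big)^2+\Big(1+\frac\delta R\Big)^2,\qquad P_j(N)\sim b_j\,\eta'\,(\ln N)^{(\beta-2)/2}N^{1-\beta}.\tag{5}$$

*(iii) If $c>c^*$ and $R>2$, then $s_c=\max\{1/R,\ (d/\sqrt c-1)/(2\delta)\}<1/2$, so $\kappa>0$.*

*The constants $\eta,\eta'\in(0,\infty)$ are given in Eqs. (6) and (S8).*

Summing over $(i,d)$ shows that the $j$th decider starts at $x_0$ and chooses $+1$ with probability tending to one. In case (i) the prefactor is

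$$\eta=\frac{q_i}{q_0^\beta}\sqrt{\beta\pi^{\beta-1}}\;\Gamma(\beta)\exp\Big(-\frac{\mu L_0}{2D}\,\frac{z\delta}{1-cz}\Big)\,\mathbb E\big[(2/\mathcal P_1)^\beta\big],\tag{6}$$

where $\mathcal P_1\geq1$ is a Brownian functional defined in the Supplemental Material (SM). Setting $c=0$ in these formulas gives $\beta=z^2$ and $\mathcal P_1=2$. After summing over $d$, this is the first-decider formula of Ref. [3], including its constant.

***Correlation makes upsets more likely.*** The exponent $\beta$ decreases strictly with $c$, from $z^2$ as $c\to0$ to $(1+\delta/R)^2$ as $c\to1$. The latter limit equals one exactly when $x_i=x_*$ and $d=-1$. Under strong correlation, the likeliest upset therefore comes from the opposite end of the population.

For example, take the biases $\theta/2$ and $0$, and consider an unbiased agent deciding first and choosing $-1$. Then $\beta=4(1-c)/(1+8c)$ for $c\le1/10$, and $\beta=1+(1-c)/(9c)$ for $c\ge1/10$. This event has probability $N^{-3+o(1)}$ for independent agents, $N^{-1+o(1)}$ at $c=1/10$, and $N^{-1/9+o(1)}$ at $c=1/2$.

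The three regimes have a geometric explanation. Private noise spreads the beliefs over a distance of about $\sqrt{4D(1-c)t\ln N}$. An upset requires the shared noise to keep this growing cloud between the thresholds until the unlikely agent arrives. In case (i), the cheapest way is a straight path that ends as the cloud touches one threshold. In case (ii), the cloud ends up touching both. In case (iii), it grazes a threshold over a whole interval of time, which produces the Airy correction familiar from Brownian motion near a curved barrier [11,12].

***Late deciders still forget their biases.*** Let $p_\theta(x)$ be the probability that a single agent starting at $x$ chooses $+1$.

**Theorem 2.** *Fix $c\in(0,1)$, and let the biases have any law $\nu$ on $(-\theta,\theta)$. There is a probability measure $\bar q$, depending only on $(\mu,D,\theta,c)$, such that for every fixed $j\ge0$ and every Borel set $A$ with $\nu(A)>0$,*

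$$\mathbb P\big(d_{n(N-j)}=+1\ \big|\ X_{n(N-j)}(0)\in A\big)\to\bar p:=\int p_\theta\,\mathrm d\bar q\qquad\text{as }N\to\infty.\tag{7}$$

*The limit $\bar p$ increases strictly with $\mu$ and equals $1/2$ at $\mu=0$.*

With shared evidence, the distribution of undecided beliefs keeps moving with $B$. The measure $\bar q$, defined in Eq. (S10), averages this distribution with weight equal to the rate at which agents decide. At $c=0$ that definition gives the quasi-stationary distribution, and Eq. (7) gives the last-decider formula of Ref. [3].

***Discussion.*** Theorem 1 confirms and quantifies the suggestion that correlations temper the effect of bias. No fixed correlation below one stops the most biased agents from deciding first in the limit. However, modest correlation can greatly slow the approach to that limit. Theorem 2 shows that the slowest choices remain free of bias, and are better than chance whenever $\mu\ne0$.

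In case (iii), at $c=c^*$, and when $R=2$ with $c>c^*$, we determine $P_j(N)$ only to the precision of Eq. (3). We have no closed form for $\bar p$ when $c>0$. We have not treated the unequal diffusivities or multiple alternatives that Ref. [3] considers for independent agents.

---

# Supplemental Material

## Mathematical preliminaries

We write $\mathbb P^B$ for probability given $B$, $\bar\Phi$ for the standard normal tail, and $C$ for constants that may change between lines. Beliefs continue to follow Eq. (1) after a decision. Auxiliary results are proved in the last section.

We use two classical facts.

* **Harris inequality** [13]. Two events that are increasing in a Brownian path are positively correlated. We apply this only to level crossings and endpoint events, for which it follows from the finite-dimensional Gaussian statement by approximation on grids.
* **First passage bridge** [14]. Given that a driftless Brownian motion first hits $z$ at time $v$, its distance from $z$ is a three-dimensional Bessel bridge from $|z|$ to $0$. That is, it is the norm of a three-dimensional Brownian bridge ending at the origin.

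**Reduction to one agent.** Given $B$, the agents are iid. Let $F(t)=\mathbb P^B(\tau\le t)$. Two agents almost surely do not decide simultaneously, because a nondegenerate planar Brownian motion with drift misses the points $(\pm\theta,\pm\theta)$. Hence $F$ is almost surely continuous, and $U=F(\tau)$ is uniform given $B$. For an event $E$ concerning one agent's bias and choice, put $G(\varepsilon)=\mathbb P(U\le\varepsilon,\,E)$. Conditioning on $B$ and on that agent gives the following version of Proposition 1 of Ref. [3]:

$$\mathbb P(E_{n(j)})=j\binom Nj\int_0^1u^{j-1}(1-u)^{N-j}\,\mathrm dG(u).\tag{S1}$$

**Proposition 3.** *Fix $j\ge1$ and $\beta>0$.*

*(a) If $G(e^{-\ell})\sim C_0\ell^re^{-\beta\ell}$ as $\ell\to\infty$, then $\mathbb P(E_{n(j)})\sim b_j\Gamma(\beta+1)C_0(\ln N)^rN^{1-\beta}$.*

*(b) If $\ln G(e^{-\ell})=-\beta\ell-(\kappa+o(1))\ell^{1/3}$, then $\mathbb P(E_{n(j)})=N^{1-\beta}\exp[-(\kappa+o(1))(\ln N)^{1/3}]$.*

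Until the section on slowest deciders, $E=\{X(0)=x_i,\ X(\tau)=d\theta\}$.

**Properties of $J$.** We have $\delta>0$ if $d=1$. If $d=-1$, then $\delta\le-2R$, with equality only for $x_i=x_*$. The function $J$ is strictly convex and $C^1$, and $J'(1)=2\delta z>0$, so $s_c<1$. With $\omega=1+\delta s_c$, it follows that

$$d\,\omega\ge1,\qquad(\delta+2R)\,\omega\ge0,\qquad J'(s_c)\ge0,\qquad J'(s_c)=0\ \text{ unless }s_c=1/R.\tag{S2}$$

Since $\mathcal E(s_c)>0$, the exponent $\beta=k\mathcal E(s_c)+\omega^2$ exceeds one and is strictly increasing in $k$. Also, $J'(\bar s)$ has the sign of $c-c^*$. Solving $J'=0$ on each branch gives the values of $\beta$ and $s_c$ in (i)–(iii). In case (i), $s_c=(k-\delta)/(k+\delta^2)>\bar s$.

**Rescaling.** Let $\varepsilon=e^{-\ell}$. Measure displacement in units of $L_0$ and time in units of $L_0^2/[4D(1-c)\ell]$. An agent's displacement is then $Y=\xi+w$. The private part $w$ is a Brownian motion with variance rate $1/(2\ell)$. The shared part $\xi$ has variance rate $1/(2k\ell)$ and drift $\gamma/(2k\ell)$, where $\gamma=\mu L_0/(2Dc)$.

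Every agent's upper threshold is at a displacement of at least $1$, with equality only for $x_0$. Every lower threshold is at a displacement of at most $-(2R-1)$, with equality only for $x_*$. We regard $F$ as a functional of $\xi$. For $0<u\le v$,

$$F(v)\ge\max\Big\{q_0\bar\Phi\Big(\sqrt{2\ell/u}\,\big(1-\xi(u)\big)\Big),\ q_*\bar\Phi\Big(\sqrt{2\ell/u}\,\big(2R-1+\xi(u)\big)\Big)\Big\}.\tag{S3}$$

Let $\mathcal C(v,h)$ be the event that

$$\sqrt u-(2R-1)+h\le\xi(u)\le1-\sqrt u-h\qquad\text{for all }u\le v.$$

**Lemma 4.** *Let $h=\ell^{-3/4}$. For large $\ell$ and all $v>0$,*

$$\mathcal C(v,h)\subset\{F(v)\le\varepsilon\}\subset\mathcal C(v,-h).$$

In particular, $\tau$ and $\xi(\tau)$ are uniformly bounded on $\{F(\tau)\le\varepsilon\}$. This event depends only on the paths up to time $\tau$, so Girsanov's theorem gives

$$G(\varepsilon)=q_i\,\mathbb E\Big[e^{\gamma\xi(\tau)-\gamma^2\tau/(4k\ell)};\ F(\tau)\le\varepsilon,\ Y(\tau)=z\Big].\tag{S4}$$

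Here, and throughout the proof of Theorem 1, $\xi$ is driftless and the tagged agent starts at $x_i$. On the event in Eq. (S4), the exponential weight lies between two positive constants.

## Some Brownian asymptotics

Let $\sigma$ be the first time $Y$ hits $z$. The process $Z=\xi-cY$ is independent of $Y$ and has variance rate $c/(2\ell)$. Multiplying the first passage density of $Y$ by the Gaussian density of $Z$ shows that $(\sigma,\xi(\sigma))$ has density

$$\frac{|z|\sqrt k\,\ell}{\pi v^2}\exp\Big(-\ell\,\frac{ky^2+(z-y)^2}{v}\Big)$$

at $(v,y)$. Put $s=v^{-1/2}$, $p_1=(1-y)s$, and $p_2=(2R-1+y)s$, so that $p_1+p_2=2Rs$. The law becomes

$$\frac{2|z|\sqrt k\,\ell}{\pi}\,e^{-\ell Q}\,\mathrm ds\,\mathrm dp_1,\qquad Q=k(s-p_1)^2+(\delta s+p_1)^2.\tag{S5}$$

Let $V,W,\mathbf V$ be independent standard Brownian motions in dimensions $1,1,3$, and let $\mathbf e$ be a unit vector in $\mathbb R^3$. Define

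$$\Xi(t)=\sqrt{\tfrac c2}\,V(t)+czt-cd\,\Big|\,|z|t\,\mathbf e+\frac{\mathbf V(t)}{\sqrt{2(1-c)}}\Big|,\qquad M_a^\pm=\max_{t\ge0}\Big\{\frac{W(t)}{\sqrt2}\pm\Xi(t)-at\Big\}.$$

Write $\mathbb E_W$ for the average over $W$ alone, and $w'$ for the private noise of another agent.

**Lemma 5.** *The paths of $\xi$ on $[0,v]$, conditioned on $(\sigma,\xi(\sigma))=(v,y)$, can be built for all $\ell,v,y$ from one copy of $\Xi$ so that the following holds. If $\ell\to\infty$ and $(v,y)\to(v_\infty,y_\infty)$ with $v_\infty>0$ and $|y_\infty|<a$, then almost surely*

$$\mathbb P\Big(\max_{u\le v}\pm\big(\xi(u)+w'(u)\big)\ge a\ \Big|\ \xi\Big)\sim\bar\Phi\Big(\sqrt{2\ell/v}\,(a\mp y)\Big)\,\mathbb E_W\,e^{2(a\mp y_\infty)M_a^\pm},$$

*and the last factor lies in $[1,\infty)$.*

The functionals in Theorem 1 are conditional analogues of the constants of Pickands [15]:

$$\mathcal P_1=\mathbb E_W\,e^{2M_1^+/s_c},\qquad\mathcal P_2=\mathbb E_W\,e^{2RM_{2R-1}^-}.$$

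At $c=0$ we have $\Xi=0$ and $s_c=1$. Then $M_1^+$ is exponential with rate $4$, so $\mathcal P_1=2$.

The next estimate is a form of the Airy asymptotics in Refs. [11,12].

**Lemma 6.** *Let $b$ be a Brownian motion with generator $\partial_x^2$, and let $0<u_0\le1$. Let $f$ vanish on $[0,u_0)$ and be continuous and positive on $[u_0,1]$. Put*

$$\kappa_f=|a_1|\int_0^1f^{2/3},\qquad I_T=\exp\Big(-\int_0^Tf(t/T)\,b(t)\,\mathrm dt\Big).$$

*(a) As $T\to\infty$, $\ \sup_x\mathbb E_x\big[I_T;\ b>0\text{ on }[u_0T,T]\big]\le e^{-\kappa_fT+o(T)}$.*

*(b) For each $\alpha\in(0,1)$ there is $\bar b$ such that, for large $T$,*

$$\mathbb E_\alpha\big[I_T;\ 0<b<\bar b\text{ on }[0,T],\ b<\alpha\text{ on }[T-1,T]\big]\ge e^{-(\kappa_f+\alpha)T}.$$

## Proof of Eqs. (4) and (5) in main text

In both cases $s_c>1/2$, so $y_c:=1-1/s_c\in(-1,0)$. We integrate Eq. (S4) against the law (S5). Define $\alpha_1,\alpha_2$ by

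$$p_m=1+\frac{\alpha_m-\lambda_m}{2\ell},\qquad\lambda_1=\ln\frac{2\sqrt{\pi\ell}}{q_0},\qquad\lambda_2=\ln\frac{2\sqrt{\pi\ell}}{q_*}.$$

For fixed $\alpha_m$,

$$q_0\bar\Phi(\sqrt{2\ell}\,p_1)\sim\varepsilon e^{-\alpha_1},\qquad q_*\bar\Phi(\sqrt{2\ell}\,p_2)\sim\varepsilon e^{-\alpha_2}.$$

By Eq. (S3) and monotonicity, for large $\ell$ the integrand vanishes unless $\alpha_1,\alpha_2\ge-1$.

Two observations apply when $(v,y)\to(s_c^{-2},y_c)$. First, the conditioned path $Y$ approaches a straight line from $0$ to $z$, uniformly in probability. Hence $\tau=\sigma$ with conditional probability tending to one.

Second, given $\xi$, let $P_\pm$ be the probabilities that another agent with a given bias reaches $\pm\theta$ by time $v$. By the Harris inequality, its probability of deciding by then lies between $P_++P_--P_+P_-$ and $P_++P_-$. Thus $F(v)$ is asymptotic to the weighted sum of the one-sided probabilities in Lemma 5. Every term with $(a\mp y_c)s_c>1$ is $o(\varepsilon)$.

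**Case (i).** Completing the square gives $Q=\beta p_1^2+(k+\delta^2)(s-s_cp_1)^2$. With $s=s_cp_1+\zeta/\sqrt\ell$,

$$\ell Q\ge\beta\ell+\beta(\alpha_1-\lambda_1)+(k+\delta^2)\zeta^2,\tag{S6}$$

and the difference between the two sides tends to zero for fixed $(\alpha_1,\zeta)$.

Since $p_2\to2Rs_c-1>1$, only agents moving from $x_0$ to $+\theta$ contribute to $F$. Hence $F(v)/\varepsilon\to e^{-\alpha_1}\mathcal P_1$ almost surely. Equation (S6) provides an integrable majorant on $\alpha_1\ge-1$, so dominated convergence yields

$$G(\varepsilon)\sim q_i\,\frac{2|z|\sqrt k\,\ell}{\pi}\cdot\frac1{2\ell}\sqrt{\frac{\pi}{(k+\delta^2)\ell}}\;e^{\gamma y_c+\beta\lambda_1}\,\varepsilon^\beta\;\mathbb E\int_{\ln\mathcal P_1}^\infty e^{-\beta\alpha_1}\,\mathrm d\alpha_1 .$$

Now $\beta=kz^2/(k+\delta^2)$ and $\gamma y_c=-\mu L_0z\delta/[2D(1-cz)]$. Proposition 3(a) gives Eqs. (4) and (6).

**Case (ii).** Regard $Q$ as a positive definite quadratic form in $(p_1,p_2)$. Its value at $(1,1)$ is $\beta$. Its gradient there is $2(\rho_1,\rho_2)$, where

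$$\rho_1=k\Big(1-\frac1R\Big)\Big(1-\frac1{2R}\Big)+\Big(1+\frac\delta R\Big)\Big(1+\frac\delta{2R}\Big),\qquad\rho_2=\frac{J'(1/R)}{4R}.$$

Both are positive, by Eq. (S2) and $c>c^*$. Homogeneity gives $\rho_1+\rho_2=\beta$, and convexity gives

$$\ell Q\ge\beta\ell+\rho_1(\alpha_1-\lambda_1)+\rho_2(\alpha_2-\lambda_2).\tag{S7}$$

For fixed $(\alpha_1,\alpha_2)$, the difference between the two sides tends to zero, and $F(v)/\varepsilon\to e^{-\alpha_1}\mathcal P_1+e^{-\alpha_2}\mathcal P_2$. We have $\mathrm ds\,\mathrm dp_1=\mathrm d\alpha_1\,\mathrm d\alpha_2/(8R\ell^2)$, and Dirichlet's integral gives

$$\iint_{e^{-\alpha_1}\mathcal P_1+e^{-\alpha_2}\mathcal P_2\le1}e^{-\rho_1\alpha_1-\rho_2\alpha_2}\,\mathrm d\alpha_1\,\mathrm d\alpha_2=\frac{\Gamma(\rho_1)\Gamma(\rho_2)}{\Gamma(\beta+1)}\,\mathcal P_1^{-\rho_1}\mathcal P_2^{-\rho_2}.$$

Dominated convergence, justified by Eq. (S7), and Proposition 3(a) prove Eq. (5) with

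$$\eta'=\frac{q_i|z|\sqrt k\,\pi^{\beta/2-1}}{4R\,q_0^{\rho_1}q_*^{\rho_2}}\,\Gamma(\rho_1)\Gamma(\rho_2)\,e^{\gamma(1-R)}\,\mathbb E\big[(2/\mathcal P_1)^{\rho_1}(2/\mathcal P_2)^{\rho_2}\big].\tag{S8}$$

## Proof of Eq. (3) in main text

By Eq. (S4) and Proposition 3(b), it suffices to show that

$$\mathbb P\big(F(\tau)\le\varepsilon,\ Y(\tau)=z\big)=\exp\big[-\beta\ell-(\kappa+o(1))\ell^{1/3}\big].$$

Let $u_0=\min\{1,4s_c^2\}$. Let $\phi$ be the continuous function with $\phi(0)=0$ that is linear on $[0,u_0]$ and equals $s_c-\sqrt u$ on $[u_0,1]$. It is decreasing, convex, and $C^1$ on $[0,1]$. Direct computation gives

$$\phi(u)\le s_c-\sqrt u,\qquad\int_0^1\dot\phi^2=\mathcal E(s_c),\qquad\dot\phi(0)=\tfrac12\mathcal E'(s_c),\qquad\dot\phi(0)-2R\dot\phi(1)>0.\tag{S9}$$

The last quantity is $(2R-1)(1-s_c)$ if $u_0=1$, and $R-1/(4s_c)$ otherwise.

We apply Lemma 6 with $T=\ell^{1/3}/(4k)$ and $f(u)=2k^2u^{-3/2}$ on $[u_0,1]$. Then $f=8k^2\ddot\phi$ almost everywhere, and $\kappa_fT=\kappa\ell^{1/3}$.

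For a fixed time $v$, put $s=v^{-1/2}$, $\tilde\xi(u)=s\xi(uv)$, and $\tilde w(u)=sw(uv)$ for $u\in[0,1]$. This scaling preserves the variance rates.

**Upper bound.** Let $h=\ell^{-3/4}$. By Lemma 4, our event forces $\tau\le(R+1)^2$. Choose $v_0>0$ so small that $\mathbb P(\sigma\le2v_0)\le e^{-(\beta+1)\ell}$. Cover $[v_0,(R+1)^2]$ with a grid of mesh $\ell^{-2}$. The probability that $Y$ moves by more than $h$ within some cell is at most $C\ell^2e^{-\ell^{3/2}/C}$.

Outside these two exceptional events, the last grid point $v\le\tau$ satisfies

$$\mathcal A_v:=\mathcal C(v,-h)\cap\{|Y(v)-z|\le h\}.$$

There are $O(\ell^2)$ grid points, so it suffices to bound $\mathbb P(\mathcal A_v)$ uniformly.

Substitute $\tilde\xi=\phi+\hat\xi$ and $\tilde w(1)=\omega+\hat w$. The Cameron–Martin formula gives

$$\mathbb P(\mathcal A_v)=e^{-\beta\ell}\,\mathbb E\Big[\exp\Big(-2\ell\Big\{k\int_0^1\dot\phi\,\mathrm d\hat\xi+\omega\hat w\Big\}\Big);\ \mathcal A_v\Big],$$

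where on the right $(\hat\xi,\hat w)$ has the original centered law. Put $\Delta=s-s_c$ and $\chi=\Delta-\hat\xi$. On $\mathcal A_v$,

$$\chi\ge-sh\ \text{ on }[u_0,1],\qquad2Rs-2-\chi(1)\ge-sh,\qquad\hat w=\delta\Delta+\chi(1)+O(h).$$

Integrating by parts and using Eq. (S9), the expression in braces becomes

$$k\int_0^1\ddot\phi\,\chi+\frac{J'(s_c)}{4R}\big(2R\Delta-\chi(1)\big)+\frac{(\delta+2R)\omega+k\big(\dot\phi(0)-2R\dot\phi(1)\big)}{2R}\,\chi(1)+O(h).$$

The second term vanishes unless $s_c=1/R$. In that case $2R\Delta=2Rs-2$, so the term is at least $-Ch$. The third term is at least $-Ch$ by Eqs. (S2) and (S9).

Now apply Lemma 6(a) to $b(t)=\ell^{2/3}\big(\chi(t/T)+2sh\big)$. Since $\ell h=o(\ell^{1/3})$, we obtain, uniformly in $v$,

$$\mathbb P(\mathcal A_v)\le\exp\big[-\beta\ell-(\kappa+o(1))\ell^{1/3}\big].$$

**Lower bound.** Fix $\alpha\in(0,1)$. Put $h'=\alpha\ell^{-2/3}$, $s=s_c+2h'$, and $v=s^{-2}$. Define $b$ by

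$$\tilde\xi(u)=\phi(u)+h'-\ell^{-2/3}b(Tu),$$

and require $b$ to satisfy the event in Lemma 6(b). For large $\ell$, this event implies $\ell^{-2/3}b(Tu)\le h'+1-\sqrt u$ on $[0,1]$, because $1-\sqrt u\ge1/(2T)$ for $u\le1-1/T$. Using $s_c-1\le\phi(u)\le s_c-\sqrt u$ and $Rs_c\ge1$, we find

$$\sqrt u-(2R-1)s+h'\le\tilde\xi(u)\le s-\sqrt u-h'.$$

Lemma 4 therefore gives $F(v)\le\varepsilon$. On the same event,

$$\int_0^1\dot\phi\,\mathrm d(\tilde\xi-\phi)=\ell^{-2/3}\int_0^1\ddot\phi(u)\,b(Tu)\,\mathrm du+O(h').$$

By the Cameron–Martin formula and Lemma 6(b), this event has probability at least $\exp[-k\mathcal E(s_c)\ell-(\kappa+C\alpha)\ell^{1/3}]$, with $C$ independent of $\alpha$.

Independently, require

$$d\,\tilde w(1)\ge|\omega|+(2|z|+1)h',\qquad\max_{u\le1}|\tilde w(u)-u\tilde w(1)|\le s_c/2 .$$

The bridge is independent of the endpoint, so this has probability at least $\exp[-\omega^2\ell-C\alpha\ell^{1/3}]$ for large $\ell$. The requirements together imply $d\,(Y(v)-z)\ge0$.

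They also keep the tagged agent away from the other threshold. If $d=1$, then $\tilde\xi+\tilde w\ge s_c/2-1-o(1)>s_c-2\ge-(2R-1)s$. If $d=-1$, then $\tilde\xi+\tilde w\le h'+s_c/2<s$.

Hence $\tau\le v$, $Y(\tau)=z$, and $F(\tau)\le\varepsilon$. Multiplying the two probabilities, and letting $\ell\to\infty$ and then $\alpha\to0$, completes the proof of Theorem 1. ∎

## Slowest deciders

We return to the original units and drift, and extend $B$ to all real times. Given $B$, let $K_{s,t}(x,\mathrm dy)$ be the transition kernel of a belief killed at $\pm\theta$. For a probability measure $\nu$ on $(-\theta,\theta)$, define

$$S^\nu(t)=\nu K_{0,t}1,\qquad\Lambda^\nu(t)=-\ln S^\nu(t),\qquad\pi_t^\nu=\frac{\nu K_{0,t}}{S^\nu(t)}.$$

Almost surely, $\Lambda^\nu$ is finite, continuous, and increases to infinity. Also $1-U=e^{-\Lambda^\nu(\tau)}$. We write $\|\cdot\|$ for total variation distance.

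Let $m_n>0$ be the smaller of the two probabilities $\mathbb P^B\big(\pm(X(n+1)-X(n))\ge2\theta\big)$, and let $e_n=m_nm_{n+1}\,(K_{n,n+2}1)(0)$.

**Lemma 7.** *For all probability measures $\nu,\nu'$ on $(-\theta,\theta)$:*

*(a) $\nu K_{n,t}\ge m_n\,(\nu K_{n,n+1}1)\;\nu'K_{n,t}$ for $t\ge n+1$.*

*(b) $\|\pi_t^\nu-\pi_t^{\nu'}\|\le\prod_{0\le n\le t-2}(1-e_n)$, which tends to zero almost surely.*

*(c) $\Lambda^\nu(t)-\Lambda^{\nu'}(t)$ has a finite limit almost surely.*

*(d) $\mathbb E[-\ln e_0]<\infty$.*

The step from (a) to (b) is the method of Champagnat and Villemonais [16]. Estimates like (d) appear in Lv's study of Brownian motion between random boundaries [17].

By (b), applied with the starting time sent to $-\infty$, the limit

$$\pi_t=\lim_{s\to-\infty}\frac{\nu K_{s,t}}{\nu K_{s,t}1}$$

exists and does not depend on $\nu$. The process $\pi$ is stationary, jointly with the increments of $\Lambda:=\Lambda^{\pi_0}$. Moreover, $\pi_0$ is independent of the future increments of $B$. Part (a) gives $\Lambda(1)\le-\ln e_{-1}$, so $\lambda:=\mathbb E\Lambda(1)\in(0,\infty)$. Define

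$$\bar q=\frac1\lambda\,\mathbb E\int_0^1\pi_t\,\mathrm d\Lambda(t).\tag{S10}$$

For $h\ge0$, let $t_h$ be the first time $\Lambda^\nu$ reaches $h$, and put

$$\Psi^\nu(h)=e^h\,\mathbb P_\nu^B\big(\Lambda^\nu(\tau)\ge h,\ X(\tau)=\theta\big)\in[0,1].$$

The time $t_h$ is a stopping time for $B$, so the strong Markov property gives

$$g(h,\nu):=\mathbb E\,\Psi^\nu(h)=\mathbb E\,\pi^\nu_{t_h}(p_\theta).$$

Set $g(h,\nu)=g(0,\nu)$ for $h<0$.

**Proposition 8.** *For every $\nu$, $g(h,\nu)\to\bar p$ as $h\to\infty$.*

**Proof of Theorem 2.** Let $\nu_A=\nu(\cdot\mid A)$ and $r(t)=\nu(A)S^{\nu_A}(t)/S^\nu(t)\in[0,1]$. By Lemma 7(c), $r(t)\to r_\infty>0$ almost surely. The strong Markov property and Lemma 7(b) give

$$e^h\,\mathbb P\big(1-U\le e^{-h},\ X(0)\in A,\ X(\tau)=\theta\big)=\mathbb E\big[r(t_h)\,\pi^{\nu_A}_{t_h}(p_\theta)\big]=\mathbb E\big[r_\infty\,\pi^\nu_{t_h}(p_\theta)\big]+o(1).$$

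For fixed $n$, conditioning at time $n$ and applying Proposition 8 yields

$$\mathbb E\big[r(n)\,\pi^\nu_{t_h}(p_\theta)\big]=\mathbb E\big[r(n)\,g\big(h-\Lambda^\nu(n),\pi^\nu_n\big)\big]+o(1)\to\bar p\;\mathbb E\,r(n).$$

Since $r(n)\to r_\infty$ in $L^1$, the first display tends to $\bar p\,\mathbb Er_\infty$. Without the condition $X(\tau)=\theta$, the limit is $\mathbb Er_\infty>0$. Apply Proposition 3(a) to $1-U$, with exponent one and no logarithmic factor, and take the ratio. This proves Eq. (7).

For the dependence on $\mu$, start from $\pi_0$ and split $\Lambda=\Lambda_++\Lambda_-$, where

$$\mathrm d\Lambda_\pm(t)=\mathbb P^B\big(\tau\in\mathrm dt,\ X(\tau)=\pm\theta\big)/S(t).$$

Then $\Psi'(h)=\Psi(h)-\frac{\mathrm d}{\mathrm dh}\Lambda_+(t_h)$ almost everywhere, so $\int_0^{\Lambda(n)}\Psi(h)\,\mathrm dh$ differs from $\Lambda_+(n)$ by at most one. Conditioning at $t_h$ shows that this integral has mean $n\lambda\bar p$. Dividing by $n$ and letting $n\to\infty$ gives

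$$\bar p=\frac{\mathbb E\Lambda_+(1)}{\mathbb E\Lambda_+(1)+\mathbb E\Lambda_-(1)}.$$

Let $a=\mu/[2D(1-c)]$, and mark quantities at zero drift by a superscript $0$. Given $B$, the Girsanov density that adds the drift $\mu$ to the private noise on $[s,t]$ is $e^{a(X(t)-X(s))}$ times a factor depending only on $B,s,t$. Therefore $\pi_t(\mathrm dx)\propto e^{ax}\pi^0_t(\mathrm dx)$, and

$$\mathrm d\Lambda_\pm(t)=\frac{\mathrm d\Lambda^0_\pm(t)}{\int e^{a(x\mp\theta)}\,\pi^0_t(\mathrm dx)}.$$

At $\mu=0$, the two means $\mathbb E\Lambda_\pm(1)$ are equal and positive by symmetry. Since $|x|<\theta$, $\mathbb E\Lambda_+(1)$ increases strictly with $\mu$ and $\mathbb E\Lambda_-(1)$ decreases strictly. ∎

## Proofs

**Proof of Proposition 3.** Let $\ell=\ln N$. The range $u>\ell^2/N$ contributes $O(N^je^{-\ell^2/2})$ to Eq. (S1), which is negligible.

For (a), substitute $u=x/N$. The ratio $G(x/N)/G(1/N)$ tends to $x^\beta$, and for large $N$ it is at most $2\max\{1,x^\beta\}$ on $x\le\ell^2$. Integration by parts and dominated convergence give

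$$\mathbb P(E_{n(j)})\sim\frac{NG(1/N)}{(j-1)!}\int_0^\infty x^{j-1}e^{-x}\,\beta x^{\beta-1}\,\mathrm dx=b_j\Gamma(\beta+1)\,NG(1/N).$$

For (b), the range $u\le\ell^2/N$ contributes at most $N\ell^{2j}G(\ell^2/N)$. For any $\alpha>0$, the range $e^{-\alpha\ell^{1/3}}/N<u\le1/N$ has $G$-mass $(1-o(1))G(1/N)$. It therefore contributes at least $C^{-1}Ne^{-j\alpha\ell^{1/3}}G(1/N)$. Since $\alpha$ is arbitrary, the two bounds match. ∎

**Proof of Lemma 4.** Let $\vartheta=1-(\ln\ell)/\ell$, so that $\bar\Phi(\sqrt{2\ell}\,\vartheta)/\varepsilon\to\infty$. By Eq. (S3), $F(v)\le\varepsilon$ forces both $1-\xi(u)$ and $2R-1+\xi(u)$ to be at least $\vartheta\sqrt u$ for $u\le v$. Then $\sqrt v\le R/\vartheta$ and $(1-\vartheta)\sqrt u\le h$. This proves the second inclusion.

On $\mathcal C(v,h)$ we have $v\le R^2$, and an agent can decide by time $v$ only if $|w(u)|\ge\sqrt u+h$ for some $u\le v$. If $(n-1)h/2\le\sqrt u\le nh/2$, then $|w|$ has reached $(n+1)h/2$ by time $(nh/2)^2$. This has probability at most $2e^{-\ell(1+1/n)^2}$. Summing over $n\le3R/h$ gives

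$$F(v)\le(6R/h)\,e^{-2\ell h/(3R)}\,\varepsilon\le\varepsilon$$

for large $\ell$. ∎

**Proof of Lemma 5.** Put $t=\ell(1/u-1/v)$ for $0<u\le v$. If $b$ is a Brownian bridge from $0$ to $0$ on $[0,v]$ with variance rate $\varsigma^2$, a covariance computation shows that $\ell b(u)/u$ is a Brownian motion in $t$ with variance rate $\ell\varsigma^2$.

Under the conditioning, $Z$ is a Brownian bridge ending at $y-cz$. Independently,

$$Y(u)=z-d\,\big|\,|z|(1-u/v)\,\mathbf e+\mathbf b(u)\big|,$$

where $\mathbf b$ is a three-dimensional bridge with variance rate $1/[2\ell(1-c)]$. Since $\xi=cY+Z$, we may therefore realize $\xi$ by $\ell\xi(u)/u=\ell y/v+\Xi(t)$.

Decomposing $w'$ into its endpoint and an independent bridge gives

$$\frac\ell u\big(\xi(u)+w'(u)-a\big)=\frac\ell v\big(y+w'(v)-a\big)+\frac{W(t)}{\sqrt2}+\Xi(t)-at .$$

The conditional probability with the upper sign is thus exactly

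$$\mathbb E_W\,\bar\Phi\big(x-\sqrt{2v/\ell}\,M_a^+\big),\qquad x=\sqrt{2\ell/v}\,(a-y).$$

After division by $\bar\Phi(x)$, the integrand tends to $e^{2(a-y_\infty)M_a^+}$. The normal hazard rate is increasing and is at most $x+1$ at $x\geq 0$. The integrand is therefore bounded by $\exp[(2(a-y)+\sqrt{2v/\ell})M_a^+]$.

Almost surely $\Xi(t)=o(t)$. Since $\max_t\{W(t)/\sqrt2-a't\}$ is exponential with rate $4a'$, it follows that $\mathbb E_We^{rM_a^+}<\infty$ for all $r<4a$. As $2(a-y_\infty)<4a$, dominated convergence applies. The limit is at least one because $M_a^+\ge0$. For the lower sign, replace $(\xi,w')$ by $(-\xi,-w')$. ∎

**Proof of Lemma 6.** For a constant $r>0$, the Dirichlet operator $-\partial_x^2+rx$ on $(0,\infty)$ has lowest eigenvalue $|a_1|r^{2/3}$. Its Feynman–Kac semigroup $\mathsf P_t$ satisfies $\mathsf P_11(x)\le Ce^{-rx}$, so $\mathsf P_11\in L^2$. Also, $\mathsf P_1$ maps $L^2$ boundedly into $L^\infty$. Hence $\sup_x\mathsf P_t1(x)\le Ce^{-|a_1|r^{2/3}t}$. Bound $f$ from below on $[u_0,1]$ by a positive step function, and apply the Markov property at the steps. Refining the step function proves (a).

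For $r\ge0$, the lowest Dirichlet eigenvalue $\lambda(\bar b,r)$ on $(0,\bar b)$ decreases to $|a_1|r^{2/3}$ as $\bar b\to\infty$, by the variational principle. The corresponding kernel is at least $C^{-1}e^{-\lambda(\bar b,r)t}$ for $t\ge1$, uniformly on compact subsets of $(0,\bar b)^2$. Bound $f$ from above by a step function, and require $b\in[\alpha/3,2\alpha/3]$ at each step and at time $T-1$. Staying in $(0,\alpha)$ for the last unit of time costs a constant factor. Choosing the step function fine enough, and then $\bar b$ large enough, proves (b). ∎

**Proof of Lemma 7.** (a) We use path switching, as in Karlin and McGregor [18]. Given $B$, start independent beliefs $X,X'$ from $x\le x'$ at time $n$. Consider the events that $X$ stays above $-\theta$ on $[n,n+1]$ and that $X(n+1)-x\ge2\theta$. Both are increasing in the private noise. By the Harris inequality, $X$ exits through $+\theta$ by time $n+1$ with probability at least $m_nK_{n,n+1}1(x)$.

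If this happens and $X'$ survives to time $n+1$, the paths meet before $X$ exits. The path that follows $X$ until they meet, and $X'$ afterward, has the law of $X$. On this event it survives and ends at $X'(n+1)$. Hence

$$K_{n,n+1}(x,\cdot)\ge m_n\,K_{n,n+1}1(x)\;K_{n,n+1}(x',\cdot).$$

The case $x\ge x'$ is symmetric. Integrate over $x$ and $x'$, and apply $K_{n+1,t}$.

(b) Let $t\ge n+2$ and $\varphi=K_{n+1,t}1$. Applying (a) at time $n+1$ gives

$$m_n\,K_{n,n+1}\varphi(0)\ge e_n\sup\varphi.\tag{S11}$$

Conditioned on survival to time $t$, the belief moves from time $n$ to time $n+1$ with the kernel $K_{n,n+1}(x,\mathrm dy)\varphi(y)/K_{n,n+1}\varphi(x)$. By (a), this kernel dominates $m_nK_{n,n+1}(0,\mathrm dy)\varphi(y)/\sup\varphi$ for every $x$. That measure has mass at least $e_n$ by Eq. (S11), so Doeblin's contraction gives the bound. The product tends to zero because $(e_n)$ is positive, stationary, and ergodic.

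(c) Part (a) gives $\pi_n^\nu\ge m_{n-1}K_{n-1,n}(0,\cdot)$. With Eq. (S11), this implies for $t\ge n+1$ that

$$\left|\frac{S^{\nu'}(t)/S^\nu(t)}{S^{\nu'}(n)/S^\nu(n)}-1\right|\le\frac{\|\pi_n^\nu-\pi_n^{\nu'}\|}{e_{n-1}}.$$

The right side tends to zero along a subsequence on which $e_{n-1}$ is bounded below. Hence $\Lambda^\nu-\Lambda^{\nu'}$ is Cauchy at infinity.

(d) First, $-\ln m_0\le C(1+B(1)^2)$. Next, let $M$ be the least integer such that $\mu t+\sqrt{2Dc}\,B(t)$ oscillates by at most $\theta/2$ on each of $M$ equal subintervals of $[0,2]$. Then $\mathbb P(M>n)\le Cne^{-n/C}$. The corresponding piecewise linear interpolant $\psi$ satisfies $\int_0^2\dot\psi^2\le CM^2$.

An agent starting at $0$ survives if $|\sqrt{2D(1-c)}\,W+\psi|<\theta/2$ on $[0,2]$. By the Cameron–Martin formula and the symmetry of Brownian motion, this has conditional probability at least $C^{-1}e^{-CM^2}$. Since $\mathbb EM^2<\infty$, the claim follows. ∎

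**Proof of Proposition 8.** We adapt the harmonic function approach to renewal theorems [19].

*Step 1: an invariant average.* Start from $\pi_0$ and fix $h\ge0$. A change of variables and the strong Markov property at $t_a$ give

$$\mathbb E\int_0^ng(h,\pi_t)\,\mathrm d\Lambda(t)=\mathbb E\int_0^{\Lambda(n)}\pi_{t_{a+h}}(p_\theta)\,\mathrm da .$$

The right side differs by at most $h$ from its value at $h=0$, which is $n\lambda\bar p$. Divide by $n$, use stationarity, and let $n\to\infty$:

$$\frac1\lambda\,\mathbb E\int_0^1g(h,\pi_t)\,\mathrm d\Lambda(t)=\bar p.\tag{S12}$$

*Step 2: equicontinuity.* Given $B$, $\Lambda^\nu(\tau)$ is exponential with mean one. Hence $\Psi^\nu$ and $g(\cdot,\nu)$ are 1-Lipschitz.

Let $r=\|\nu-\nu'\|/[m_0S^\nu(1)]$. Applying Lemma 7(a) to the normalized positive and negative parts of $\nu'-\nu$ gives

$$(1-r)\,\nu K_{0,1}\le\nu'K_{0,1}\le(1+r)\,\nu K_{0,1}.$$

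The same comparison then holds for the conditional laws of $(\tau,X(\tau))$ restricted to $\tau>1$. If $r\le1/2$, it follows that $|\Lambda^\nu-\Lambda^{\nu'}|\le2r$ on $[1,\infty)$, and that $|\Psi^\nu(h)-\Psi^{\nu'}(h)|\le Cr$ for $h>\Lambda^\nu(1)+2$. Therefore

$$\limsup_{h\to\infty}|g(h,\nu)-g(h,\nu')|\le\mathbb E\min\{1,Cr\},\tag{S13}$$

and the right side tends to zero as $\|\nu'-\nu\|\to0$.

*Step 3: subsequential limits.* Let $h_n\to\infty$. The absolutely continuous probability measures form a separable space in total variation. By Step 2 and a diagonal argument, along a subsequence $g(h_n+h,\nu)$ converges to a limit $g_\infty(h,\nu)$ for all real $h$ and all such $\nu$.

For any $\nu$ and $t>0$, the measure $\pi^\nu_t$ is absolutely continuous, and the Markov property gives

$$\big|g(h,\nu)-\mathbb E\,g\big(h-\Lambda^\nu(t),\pi_t^\nu\big)\big|\le\mathbb P\big(\Lambda^\nu(t)\ge h\big).$$

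The convergence thus extends to all $\nu$, and $g_\infty(h-\Lambda^\nu(t),\pi_t^\nu)$ is a bounded martingale. It converges almost surely as $t\to\infty$ through the rationals.

*Step 4: the limit is constant.* Let $q^\circ$ and $\lambda^\circ>0$ be the quasi-stationary distribution and decay rate of Eq. (1) with $B$ held constant. Fix $\nu$, $\nu'$, and an integer $m\ge1$. We claim that almost surely there are arbitrarily large integers $n$ such that, for both initial laws and all $t\in n+\{0,1/m,2/m,\dots,2m\}$,

$$\|\pi^\nu_t-q^\circ\|\le1/m,\qquad|\Lambda^\nu(t)-\Lambda^\nu(n)-\lambda^\circ(t-n)|\le1/m.\tag{S14}$$

Suppose that $B$ oscillates by at most $\alpha$ on $[n-n_0,n+2m]$. For small $\alpha$, the numbers $e_l$ with $n-n_0\le l\le n-2$ exceed a constant $e^*>0$ that does not depend on $n_0$. By Lemma 7(b), $\pi_n^\nu$ and $\pi_n^{\nu'}$ are then within $(1-e^*)^{n_0-1}$ of the conditional law started from $q^\circ$ at time $n-n_0$.

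As $\alpha\to0$, the measure $q^\circ K_{n-n_0,t}$ tends to $e^{-\lambda^\circ(t-n+n_0)}q^\circ$ in total variation, uniformly over such paths $B$. Indeed, the survival event lies between those for constant $B$ with thresholds $\theta\pm C\alpha$, and translation is continuous in $L^1$. Choosing $n_0$ large and then $\alpha$ small gives Eq. (S14). The oscillation event has positive probability and is independent on disjoint windows, so it occurs infinitely often. This proves the claim.

Now fix $h$ and $h'$, choose such a window for each $m$, and let $t=n+m$ be its midpoint. By Lemma 7(c), $\Lambda^\nu-\Lambda^{\nu'}$ is bounded. For large $m$, Eq. (S14) therefore provides a grid time $t'$ in the same window with

$$h'-\Lambda^{\nu'}(t')=h-\Lambda^\nu(t)+O(1/m).$$

Both $\pi_t^\nu$ and $\pi_{t'}^{\nu'}$ tend to $q^\circ$. By Step 2, $g_\infty$ is Lipschitz in its first argument and continuous at $q^\circ$ uniformly in that argument. The martingales started from $(h,\nu)$ and $(h',\nu')$ thus have the same limit. Taking expectations shows that $g_\infty$ is constant.

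By Eq. (S12) and dominated convergence, this constant is $\bar p$. Since the sequence $h_n$ was arbitrary, $g(h,\nu)\to\bar p$. ∎
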